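# Degeneracy distributions and the most informative filters for long binary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter that marks the occurrences of a pattern in a ring of $n$ bits sends many inputs to one output, and their number $d$ is the degeneracy of that output. Exact computations at moderate $n$ suggested that the cumulative degeneracy distribution decays as $e^{-c\ln^\alpha d}$, and that the shortest nontrivial patterns have the highest relevance, the entropy of $d$ for a uniformly random input. We study both questions for large $n$. For every fixed pattern of length at least three, we obtain the asymptotics of the cumulative distribution, including the prefactor, when $n^{-1}\ln d$ lies in the interior of its range. The distribution has a log-normal core, and no exponent $\alpha$ describes the whole range. We prove that for large $n$ the highest relevance of any pattern lies between $1.42\sqrt n$ and $2.57\sqrt n$, and that it is attained only at lengths $\frac12\log_2n+O(1)$. A fixed pattern of length at least three has relevance only $(\ln n)^{2+o(1)}$. We also show that random input sets, in a specified range of exponentially large sizes, produce expected degeneracy distributions whose limiting shape has a power-law tail.

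## I. Introduction

Filtering discards information, and the sizes of the groups of inputs that it merges describe how this information is lost. The entropy of these sizes, known as the relevance, has been proposed as a measure of how informative a representation is [3]. Few systems allow one to follow this quantity, or the distribution behind it, to arbitrarily large sizes.

Baxter, da Costa, Dorogovtsev, and Mendes [1] introduced a tractable example, in which the filter records the positions of a pattern in a binary ring of length $n$. For the pattern $010$ they expressed each degeneracy as a product of *prime degeneracies* and computed the full distribution up to $n=120$. They fitted its cumulative form by $e^{-c\ln^\alpha d}$, with $\alpha$ extrapolating to $2.3$. They also noticed that small random input sets give distributions resembling power laws. From a comparison at $n=36$ they concluded that the shortest nontrivial pattern of a family is its most informative member. Their later work [2] derived growth constants for the family $010,0110,01110,\dots$, treated filters on graphs, and reached the same conclusion about length. In both works the shape of the cumulative distribution and the ranking of filters rest on data at finite $n$.

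Here we treat all patterns, and we allow their length $k$ to grow with $n$. We prove the following.

1. For each fixed pattern with $k\ge3$, an explicit asymptotic formula replaces the fit throughout the interior of the range of $n^{-1}\ln d$ (Theorem 1).
2. For all patterns with $8\le2^k\le n/\ln^3n$, the relevance at large $n$ is determined within a factor $O(\ln n)$. For a fixed pattern the factor is $O(\ln\ln n)$ (Theorem 2).
3. For large $n$, the maximal relevance is of order $\sqrt n$ and requires $k=\frac12\log_2n+O(1)$ (Theorem 3). The ranking of Refs. [1,2] therefore fails for long inputs.
4. For a fixed pattern with $k\ge3$ and a range of exponentially large sample sizes, the expected degeneracy distribution has a limiting shape with a power-law tail, whose exponent we identify (Theorem 4).

Our starting point is the generating function of Guibas and Odlyzko [4,5]. Theorem 1 uses the tilting method of Bahadur and Ranga Rao [6]; see Refs. [7,8] for large deviations of general renewal-reward processes. Theorem 4 is the counterpart for filters of a result of Bertoin on multiplicative cascades [9].

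The main difficulty lies in the lower bounds of Theorems 2 and 3. Prime degeneracies do not have unique factorization [1], and coincidences among their products could destroy the entropy of $d$. We control these coincidences through the exponentially small corrections to the prime degeneracies. Schinzel and Wirsing used an asymptotic expansion in a related way to find multiplicatively independent partition numbers [10]. The comparison with independent Poisson variables is a standard device [11], and the scale $\sqrt n$ also appears in the coding of renewal processes [12].

Sections II and III set up the problem and study the prime degeneracies. Section IV gives the distribution for the complete input set, Secs. V and VI deal with relevance, and Sec. VII deals with random input sets. Section VIII discusses what remains open. The analytic estimates are proved in the Appendices.

## II. The filtering problem for an arbitrary pattern

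An input is a ring of $n$ labeled binary sites. Given a pattern $w$ of length $k\le n$, the output $y$ has a one at each site where an occurrence of $w$ begins, and zeroes elsewhere. Occurrences may overlap. The degeneracy $d(y)$ is the number of inputs producing $y$, and we consider only outputs with $d(y)\ge1$.

Let $M(n)$ be the number of outputs, $\mathcal N_{\rm cum}(d)$ the number with degeneracy at least $d$, and $D(n)$ the number of distinct degeneracies. For a uniformly random input, the entropies $H[y]$ and $H[d]$, measured in nats, are the resolution and the relevance.

Unless stated otherwise, $k\ge3$. The symbols $\ll$, $\gg$, and $\asymp$ denote inequalities up to positive constant factors. These factors are absolute, except in statements about a fixed pattern.

For $g\ge1$, let $f_g$ count the words of length $g+k$ in which $w$ occurs at the beginning, at the end, and nowhere else. These are the prime degeneracies, and $f_g\le2^g$. For $010$ and $g\geq2$, the notation of Ref. [1] is $f_g=\tilde d(g-1)$.

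Suppose an output has $m\ge1$ ones. We call the cyclic distances between consecutive ones *gaps*, and write $\mu_g$ for the number of gaps of length $g$. Then

$$
d=\prod_gf_g^{\mu_g},\qquad \sum_g\mu_g=m,\qquad\sum_gg\mu_g=n. \tag{1}
$$

Indeed, reading the periodically extended input from one occurrence to the end of the next gives a word counted by $f_g$. Conversely, any such words can be glued along their copies of $w$. Gluing creates no further occurrence, since each window of length $k$ lies inside one of the words. This argument also covers $k=2$. For the all-zero output we set $m=0$ and $\mu=0$, and denote the degeneracy by $d_0$.

Let $R(x)=\sum_{i=0}^{k-1}R_ix^i$, where $R_i=1$ if the first and last $k-i$ letters of $w$ agree, and $R_i=0$ otherwise. Put $F(x)=\sum_gf_gx^g$. Counting all words that begin and end with $w$ gives $1/(1-F)=R+x^k/(1-2x)$. Hence, as in Ref. [4],

$$
1-F(x)=\frac{1-2x}{Q(x)},\qquad Q(x)=x^k+(1-2x)R(x). \tag{2}
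$$

The polynomial $Q=\sum_iQ_ix^i$ has degree $k$, with $Q_k=\pm1$ and all $|Q_i|\le2$. Since $Q(1/2)\ne0$, its zeros are exactly the poles of $F$.

## III. Prime degeneracies and their products

We need the classical growth estimate for $f_g$ in a form that is uniform in the pattern. It is proved in Appendix A.

**Lemma 1.** *The polynomial $Q$ has a simple zero $1/z\in(1/2,1)$, and its other zeros have larger modulus. With an absolute constant $\theta<1$,*

$$
f_g=Cz^g(1+\epsilon_g),\qquad|\epsilon_g|\ll2^k\theta^g,\qquad C\asymp2^{-k},\qquad\gamma:=\ln(2/z)\asymp2^{-k}. \tag{3}
$$

If the $\epsilon_g$ were zero, $d$ would depend only on $n$ and $m$, as in the mean-field theory of Ref. [1]. All further information about the gaps is carried by the numbers $\eta_g=\ln(1+\epsilon_g)$, defined when $f_g>0$. For $m\ge1$,

$$
X:=\sum_g\mu_g\eta_g=\ln d-n\ln z-m\ln C. \tag{4}
$$

Since $X=0$ when $m=0$, the pair $(d,m)$ always determines $X$. We note that $|\epsilon_g|/2\le|\eta_g|\le2|\epsilon_g|$ whenever $|\epsilon_g|\le1/2$.

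The corrections tend to zero, but they cannot skip a wide range of magnitudes.

**Lemma 2.** *For each $0<\delta<1$ there is a $g\ll k+\ln(1/\delta)$ with $\delta<|\epsilon_g|\le2^{k+2}\delta$.*

*Proof.* If $w$ is not constant, then $f_1=0$. If it is constant, then $f_2=0$. So some $\epsilon_g$ equals $-1$. Let $g$ be the last index with $|\epsilon_g|>\delta$. Equation (3) gives $g\ll k+\ln(1/\delta)$.

Both $f_g$ and $Cz^g$ obey the recursion defined by $Q$, so $\sum_{j=0}^kQ_{k-j}z^j\epsilon_{g+j}=0$. Solving for the term $j=0$ gives $|\epsilon_g|\le2\delta\sum_{j=1}^k2^j\le2^{k+2}\delta$. ∎

For $f_g>0$, define the integer vector

$$
\mathbf v_g=\bigl(1,\ g,\ v_2(f_g),\ v_3(f_g),\ v_5(f_g),\dots\bigr),
$$

where $v_p$ is the exponent of the prime $p$. By Eq. (1), the pair $(d,m)$ determines $\sum_g\mu_g\mathbf v_g$.

**Lemma 3.** *There is an absolute integer $B\ge4$ with the following property. For every integer $L\ge B2^k$ there is a set $S\subset\{1,\dots,L\}$ with $|S|\gg L/\ln L$, on which $|\epsilon_g|\le1/2$ and the vectors $\mathbf v_g$ are linearly independent.*

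*Proof.* Lemma 2 supplies indices $g_i\ll i\ln L$ with $L^{-4i}<|\epsilon_{g_i}|\le L^{1-4i}$. If $B$ is large enough, we have $g_1,\dots,g_I\le L$ for some $I\gg L/\ln L$. Moreover,

$$
0<|\eta_{g_{i+1}}|\le L^{-2}|\eta_{g_i}|.
$$

The sums $\sum_{i\le I}b_i\eta_{g_i}$ with integers $0\le b_i<L^2$ are therefore distinct, because the first nonzero term in a difference exceeds the sum of the others in modulus.

The number $\eta_g=\sum_pv_p(f_g)\ln p-g\ln z-\ln C$ is a linear function of $\mathbf v_g$. So the $L^{2I}$ vectors $\sum_ib_i\mathbf v_{g_i}$ are also distinct.

Let $r$ be the dimension of their span, and choose $r$ coordinates that determine a vector in this span. Each coordinate of $\mathbf v_{g_i}$ lies in $[0,L]$, and $I\le L$, so each coordinate of our sums is an integer in $[0,L^4)$. Thus $L^{2I}\le L^{4r}$, or $r\ge I/2$. Take $S$ to index a basis among the $\mathbf v_{g_i}$. ∎

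Lemma 2 also establishes the order of growth of $\ln D(n)$ estimated numerically in Ref. [1].

**Corollary.** *For a fixed pattern with $k\ge3$, we have $\ln D(n)\asymp\sqrt n$ as $n\to\infty$.*

*Proof.* By Eq. (1), $D(n)-1$ is at most the number of partitions of $n$, which is $e^{O(\sqrt n)}$.

For the lower bound, apply Lemma 2 with $\delta_i=2^{-(k+6)i}$. This gives $g_i\ll i$ and $|\eta_{g_{i+1}}|\le|\eta_{g_i}|/4$. Choose $I\asymp\sqrt n$ with $g_1+\dots+g_I\le n/2$. The subset sums of $\eta_{g_1},\dots,\eta_{g_I}$ differ from one another by at least $\delta_I/3=e^{-O(\sqrt n)}$.

Complete each subset of these gaps to an output by adding one gap of length at least $n/2$. The added gap changes $X$ by only $O(\theta^{n/2})$. We obtain $2^I$ distinct pairs $(d,m)$ with $1\le m\le I+1$, so $D(n)\ge2^I/(I+1)$. ∎

## IV. Degeneracy distribution for the complete input set

Fix the pattern and define

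$$
F_q(x)=\sum_{g:\,f_g>0}f_g^{\,q}x^g.
$$

For real $q$, Lemma 1 shows that $F_q$ increases from $0$ to $\infty$ on $(0,z^{-q})$. There is thus a unique number $\psi(q)>q\ln z$ with

$$
F_q\bigl(e^{-\psi(q)}\bigr)=1. \tag{5}
$$

In Appendix B we show that $\psi$ is analytic, that $\psi''>0$, and that $\psi'$ maps $\mathbb R$ onto $(0,a_+)$, where $a_+=\sup_gg^{-1}\ln f_g$. We also show that

$$
\mathcal M_q:=\sum_yd(y)^q\sim e^{n\psi(q)}, \tag{6}
$$

locally uniformly in $q$.

The Appendix further provides a local limit theorem. Let $q_n\to q$, give each output the probability $d(y)^{q_n}/\mathcal M_{q_n}$, and put $Z=\ln d(y)-n\psi'(q_n)$. Then

$$
\sqrt{2\pi n\psi''(q)}\;\mathbb E\,\varphi(Z)\longrightarrow\int_{\mathbb R}\varphi(x)\,dx \tag{7}
$$

for every piecewise continuous $\varphi$ with $\varphi(x)=O(1/(1+x^2))$.

**Theorem 1.** *Fix a pattern with $k\ge3$. Write $a=n^{-1}\ln d$, define $q$ by $\psi'(q)=a$, and put $\Sigma(a)=\psi(q)-qa$ and $a_0=\psi'(0)$. As $n\to\infty$,*

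$$
\frac{e^{n\Sigma(a)}}{|q|\sqrt{2\pi n\psi''(q)}}\sim
\begin{cases}
\mathcal N_{\rm cum}(d),&a_0<a<a_+,\\
M(n)-\mathcal N_{\rm cum}(d),&0<a<a_0,
\end{cases} \tag{8}
$$

*uniformly for $a$ in compact subsets of these intervals. For each fixed real $t$,*

$$
\frac{\mathcal N_{\rm cum}\bigl(e^{na_0+t\sqrt{n\psi''(0)}}\bigr)}{M(n)}\longrightarrow\frac1{\sqrt{2\pi}}\int_t^\infty e^{-x^2/2}\,dx. \tag{9}
$$

*Proof.* By compactness it suffices to treat sequences $a_n=\psi'(q_n)$ with $q_n\to q\ne0$. For $q>0$ we use the identity

$$
\mathcal N_{\rm cum}(e^{na_n})=\mathcal M_{q_n}e^{-nq_na_n}\,\mathbb E\bigl[e^{-q_nZ}\mathbf 1_{Z\ge0}\bigr].
$$

For small $\varepsilon>0$ and large $n$, the function under the expectation lies between the two functions $e^{-(q\pm\varepsilon)Z}\mathbf 1_{Z\ge0}$. Apply Eqs. (6) and (7), and let $\varepsilon\to0$. For $q<0$, use $\mathbf 1_{Z<0}$ in the same way. Equation (9) follows from the convergence of characteristic functions, Eq. (B3), at $q_n=0$. ∎

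For $010$, the numbers $e^{\psi(j)}$, $j=0,1,2,\dots$, are the moment constants tabulated in Ref. [1], and $a_0\approx0.109$. The recursion $f_g=f_{g-1}+f_{g-2}+f_{g-4}$, with initial values $0,1,1,1$, gives $f_g\le z^g$. Hence $a_+=\ln z\approx0.562$.

By Theorem 1, $n^{-1}\ln\mathcal N_{\rm cum}(e^{na})$ tends to $\psi(0)$ for $0<a\le a_0$, and to $\Sigma(a)<\psi(0)$ for $a_0<a<a_+$. The decrease begins quadratically:

$$
\psi(0)-\Sigma(a)\sim\frac{(a-a_0)^2}{2\psi''(0)}\qquad(a\to a_0).
$$

It follows that no expression $A_n\exp(-c_n\ln^{\alpha_n}d)$ with $\alpha_n\to\alpha\in(0,\infty)$ represents $\mathcal N_{\rm cum}$ over the whole range, even within a factor $e^{o(n)}$. Comparing two values of $a$ below $a_0$ would force $c_nn^{\alpha_n}=o(n)$, which excludes the decrease above $a_0$. The value $2.3$ should therefore be read as an effective exponent.

## V. Relevance as a function of filter length

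We now allow the pattern to depend on $n$. Put

$$
\lambda=n2^{-k},\qquad u=n4^{-k},\qquad\Lambda=1+|\ln u|,\qquad
\Phi=\begin{cases}2^k\Lambda^2,&u\ge1,\\ \lambda\Lambda,&u\le1.\end{cases}
$$

Here $\lambda$ is the mean number of gaps, and $2^k$ is the scale of their lengths. Thus $u$ measures how often a typical gap length is repeated.

**Theorem 2.** *There is an absolute $n_0$ such that the following holds for $n\ge n_0$. Every pattern with $3\le k\le n$ satisfies $H[d]\ll\Phi$. If also $2^k\le n/\ln^3n$, then*

$$
\frac{\Phi}{k+\ln\Lambda}\ll H[d]\ll\Phi. \tag{10}
$$

Throughout the proof we write

$$
t_g=\lambda f_g2^{-g}=\lambda Ce^{-\gamma g}(1+\epsilon_g).
$$

Since $F(1/2)=1$, these numbers sum to $\lambda$.

### A. Upper bound

A nonnegative integer variable of mean $t$ has entropy at most $h(t)=\ln(1+t)+t\ln(1+1/t)$. The function $h$ is increasing, and $h(t)\le bt-\ln(1-e^{-b})$ for every $b>0$. As $\mu$ determines $d$,

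$$
H[d]\le\sum_gh(\mathbb E\mu_g). \tag{11}
$$

Take $b=\ln(1/v)+\beta g$, where $0<v\le1$ and $\beta>0$. We have $\sum_g\mathbb E\mu_g=\lambda$ and $\sum_gg\,\mathbb E\mu_g\le n$. Also,

$$
-\sum_{g\ge1}\ln(1-ve^{-\beta g})\le\frac1\beta\sum_{j\ge1}\frac{v^j}{j^2}\le\frac{\pi^2v}{6\beta}.
$$

Therefore

$$
H[d]\le\lambda\ln(1/v)+\beta n+\frac{\pi^2v}{6\beta}. \tag{12}
$$

For $u\le1$, the choice $v=u$, $\beta=2^{-k}$ gives $H[d]\ll\lambda\Lambda$.

Now let $u\ge1$. Choose an absolute $K$ such that $|\epsilon_g|\le1$ for $g>Kk$. The terms of Eq. (11) with $g\le Kk$ total $O(k\ln n)$. This is $O(\Phi)$, because $\ln n\ll k\Lambda$.

For $g\le n-k$ we have $\mathbb E\mu_g=t_g$. For $n-k<g\le n$, specifying only the first $g$ letters gives $\mathbb E\mu_g\le2^kt_g$, and in this range $\gamma g\gg2^k$. Hence $\mathbb E\mu_g\le K'ue^{-\gamma g/2}$ for all $g>Kk$, with $K'$ absolute. These terms total at most

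$$
\frac2\gamma\int_0^{K'u}\frac{h(t)}t\,dt\ll2^k\Lambda^2.
$$

### B. Comparison with independent gap counts

Let $P$ be the true law of $\mu$. Let $\Pi$ be the law under which the $\mu_g$ are independent Poisson variables with means $t_g$. The next lemma converts recovery of the gaps from $d$, given some side information, into a bound on relevance.

**Lemma 4.** *Let $n\ge2k$, and let $U=(U_g)$, where each $U_g$ is a function of $\mu_g$ alone. Suppose that $(d,m,U)$ determines $\mu$ for all outputs. Put $Y_g=-\ln\Pi(\mu_g\mid U_g)$. Then for $0<\tau\le1$,*

$$
H[d]\ge\frac1\tau\Bigl[-\sum_g\ln\mathbb E_\Pi e^{-\tau Y_g}-3\ln n-9\Bigr]. \tag{13}
$$

*Proof.* For $m\ge1$ there are $n(m-1)!/\prod_g\mu_g!$ outputs with gap counts $\mu$. Hence

$$
P(\mu)/\Pi(\mu)=n\,(m-1)!\,e^\lambda\lambda^{-m}.
$$

Using $(m-1)!\le e(m/e)^m$ and $\ln x\le x-1$, we find

$$
\ln\frac{P(\mu)}{\Pi(\mu)}\le\ln n+1+\frac{(m-\lambda)^2}\lambda.
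$$

This also holds for $m=0$, since $\Pi(0)=e^{-\lambda}$.

Occurrences at cyclic distance at least $k$ are independent. Those at distance $i<k$ have joint probability at most $2^{-k-i}$. Thus $\operatorname{Var}m\le3\lambda$, and the relative entropy satisfies

$$
\Delta:=\mathbb E_P\ln(P/\Pi)\le\ln n+4.
$$

Put $Y=\sum_gY_g=-\ln\Pi(\mu\mid U)$. The hypothesis and the chain rule for relative entropy give

$$
H[d]+\ln(n+1)\ge H[d,m]\ge H[\mu\mid U]\ge\mathbb E_PY-\Delta.
$$

Jensen's inequality gives

$$
-\tau\,\mathbb E_PY-\Delta=\mathbb E_P\ln\bigl(e^{-\tau Y}\Pi/P\bigr)\le\ln\mathbb E_\Pi e^{-\tau Y}.
$$

Combining these inequalities, and using independence under $\Pi$, proves Eq. (13). ∎

### C. Lower bound

Take a set $S$ from Lemma 3. Let $U_g$ be constant for $g\in S$, and let $U_g=\mu_g$ otherwise. Linear independence of the $\mathbf v_g$ shows that $(d,m,U)$ determines $\mu$.

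(i) Suppose $u\ge1$, and choose $L=\lceil B2^k+\Lambda/(2\gamma)\rceil\asymp2^k\Lambda$. Then

$$
|S|\gg\frac{2^k\Lambda}{k+\ln\Lambda},\qquad t_g\gg ue^{-\Lambda/2}\gg e^{\Lambda/2}\quad(g\in S).
$$

The largest probability in a Poisson law of mean $t$ is at most $(1+t)^{-1/2}$. Indeed, it equals $e^{-t}$ for $t<1$, and is at most $(2\pi\lfloor t\rfloor)^{-1/2}$ for $t\ge1$. For $g\in S$, the quantity $\mathbb E_\Pi e^{-Y_g}$ is the sum of the squared probabilities, so it obeys the same bound. Lemma 4 with $\tau=1$ gives

$$
H[d]+3\ln n+9\ge\frac12\sum_{g\in S}\ln(1+t_g)\gg\frac{2^k\Lambda^2}{k+\ln\Lambda}.
$$

The term $3\ln n+9$ is negligible uniformly in $k$, because $\ln n\ll k\Lambda$ and $\max(k,\Lambda)\to\infty$.

(ii) Suppose $u\le1$, and choose $L=B2^k$. Now $|S|\gg2^k/k$, and $t_g\asymp u$ on $S$. For $g\in S$ the event $\mu_g=1$ has $\Pi$-probability $\gg u$. On this event,

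$$
Y_g=t_g-\ln t_g\ge\max(1,\Lambda-O(1))\gg\Lambda.
$$

Hence $-\ln\mathbb E_\Pi e^{-Y_g/\Lambda}\gg u$, and the sum of these terms is $\gg\lambda/k$. By assumption $\lambda/k\gg\ln^2n$, which dominates $3\ln n+9$. Lemma 4 with $\tau=1/\Lambda$ gives $H[d]\gg\lambda\Lambda/k$. This completes the proof of Theorem 2. ∎

### D. Comparing filters

For a fixed pattern with $k\ge3$, including $010$, Theorem 2 reads

$$
\frac{\ln^2n}{\ln\ln n}\ll H[d]\ll\ln^2n. \tag{14}
$$

For any sequence of patterns with $k/\log_2n\to\beta\in(0,1)$, it gives

$$
H[d]=n^{\min(\beta,\,1-\beta)+o(1)}, \tag{15}
$$

regardless of the letters in the patterns.

In both regimes we have

$$
\Phi\ll\sqrt n\,\Lambda^2e^{-\Lambda/2}, \tag{16}
$$

while any pattern of length $\lfloor\frac12\log_2n\rfloor$ has $H[d]\gg\sqrt n/\ln n$. So in any family with one pattern of each length $k\ge3$, the most informative member has $k=\frac12\log_2n+O(\ln\ln n)$. This applies in particular to the family $010,0110,01110,\dots$ of Refs. [1,2].

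It remains to consider the shortest patterns. For $k=1$ the relevance is zero. For $k=2$, put $T=\lceil7\ln n\rceil$. The probability that some $2T$ consecutive sites contain no occurrence is at most $n(3/4)^T\le1/n$, so this event contributes $O(1)$ to the entropy. Outside it, all gaps are shorter than $2T$, and $\mu$ takes at most $(n+1)^{2T}$ values. Thus $H[d]\ll\ln^2n$ for $k=2$ as well.

## VI. The most informative filter

At the optimal length, the logarithmic loss in Eq. (10) can be removed by a suitable choice of pattern.

**Theorem 3.** *For all sufficiently large $n$, the maximum over all patterns of lengths $1\le k\le n$ satisfies*

$$
1.42\sqrt n\le\max_wH[d]\le\pi\sqrt{2n/3}<2.57\sqrt n. \tag{17}
$$

*Every maximizing pattern has length $k=\frac12\log_2n+O(1)$.*

*Proof.* Patterns with $k\le2$ have relevance $O(\ln^2n)$. For the others, the upper bound is Eq. (12) with $v=1$ and $\beta=\pi/\sqrt{6n}$. Once the lower bound is known, Theorem 2 and Eq. (16) force $\Lambda=O(1)$ at a maximum, which is the statement about $k$.

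For the lower bound, choose $k$ with $0.16\le u\le0.64$, and let $w=0^{k-1}1$, a string of $k-1$ zeroes followed by a one. Appendix A shows that, as $k\to\infty$,

$$
C\sim\gamma\sim2^{-k},\qquad\eta_{g+1}/\eta_g\to\tfrac12\quad\text{uniformly for }g\ge k^6. \tag{18}
$$

So the sum $X$ in Eq. (4) resembles a binary expansion with digits $\mu_g$.

Let $S$ consist of the integers $g\ge k^6$ not divisible by $300$. Put $\rho=\sup_{g\ge k^6}|\eta_{g+1}/\eta_g|$. Since $\rho\to1/2$, for large $k$ and every $g\in S$ we have

$$
\sum_{g'\in S,\ g'>g}|\eta_{g'}|\le\Bigl(\frac\rho{1-\rho}-\rho^{300}\Bigr)|\eta_g|<|\eta_g|.
$$

Distinct finite subsets of $S$ therefore have distinct sums of $\eta_g$.

Set $U_g=\max(\mu_g,1)$ for $g\in S$, and $U_g=\mu_g$ otherwise. Given $U$, the only undetermined counts have indices in $S$ and values $0$ or $1$. They can be recovered from $X$, so Lemma 4 applies.

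For $g\in S$ we have $t_g=(1+o(1))ue^{-\gamma g}<1$, uniformly. Under $\Pi$, the variable $Y_g$ equals $\ln(1+t_g)$ with probability $e^{-t_g}$, equals $\ln(1+1/t_g)$ with probability $t_ge^{-t_g}$, and vanishes otherwise. Hence

$$
\mathbb E_\Pi Y_g=e^{-t_g}h(t_g),\qquad\sum_{g\in S}\mathbb E_\Pi Y_g^2\ll\sum_{g\in S}\sqrt{t_g}\ll\sqrt n.
$$

Since $Y_g\ge0$, we have $-\ln\mathbb E_\Pi e^{-\tau Y_g}\ge\tau\,\mathbb E_\Pi Y_g-\frac12\tau^2\,\mathbb E_\Pi Y_g^2$. Take $\tau=n^{-1/4}$ in Eq. (13). The resulting sum is a Riemann sum with mesh $\gamma\sim\sqrt{u/n}$, and $\gamma k^6\to0$. We obtain

$$
\frac{H[d]}{\sqrt n}\ge\frac{299}{300}\,\frac1{\sqrt u}\int_0^ue^{-t}\,\frac{h(t)}t\,dt-o(1).
$$

On $(0,1)$ we have $e^{-t}h(t)/t\ge(1-t)(1-\ln t)$. With $v=\sqrt u$, the integral divided by $\sqrt u$ is therefore at least

$$
G(v)=2v-2v\ln v-\tfrac34v^3+v^3\ln v.
$$

Here $G''(v)=-2/v+v/2+6v\ln v<0$, while $G(0.4)>1.426$ and $G(0.8)>1.458$. Thus $G>1.426$ on $[0.4,0.8]$. Finally, $\frac{299}{300}\times1.426>1.42$. ∎

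## VII. Degeneracy distribution for random input sets

We return to a fixed pattern and draw $N$ independent uniform inputs. With $p_y=d(y)/2^n$, the expected number of outputs seen exactly $j$ times is [1]

$$
\langle\mathcal N\rangle(j)=\binom Nj\sum_yp_y^{\,j}(1-p_y)^{N-j}. \tag{19}
$$

**Theorem 4.** *Fix a pattern with $k\ge3$. Suppose that $a_n=\ln2-n^{-1}\ln N$ tends to a limit $\psi'(q)\in(0,a_+)$. For each fixed positive integer $j>q$,*

$$
\langle\mathcal N\rangle(j)\sim\frac{e^{n\Sigma(a_n)}}{\sqrt{2\pi n\psi''(q)}}\;\frac{\Gamma(j-q)}{j!}. \tag{20}
$$

*Proof.* Since $a_+\le\ln2$, we have $N\to\infty$. Also $F_2(1/4)=\sum_g(f_g2^{-g})^2<1$, so $\psi(2)<\ln4$. Equation (6) then gives $\max_yp_y\to0$.

Define $q_n$ by $\psi'(q_n)=a_n$, so that $Np_y=e^Z$. Equation (19) becomes

$$
\langle\mathcal N\rangle(j)\sim\frac{e^{n\Sigma(a_n)}}{j!}\,\mathbb E\bigl[e^{(j-q_n)Z}(1-p_y)^{N-j}\bigr].
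$$

For small $\varepsilon>0$ and large $n$, the quantity in brackets lies between the two functions

$$
\exp\bigl[(j-q)Z\pm\varepsilon|Z|-(1\mp\varepsilon)e^Z\bigr].
$$

Apply Eq. (7), let $\varepsilon\to0$, and use $\int e^{(j-q)x-e^x}dx=\Gamma(j-q)$. ∎

The limiting shape $\Gamma(j-q)/j!$ is the one found for cascades in Ref. [9]. It behaves as $j^{-1-q}$ for large $j$, so sampling produces a true power-law tail when $n\to\infty$ is taken first.

Zipf's exponent $2$ corresponds to $q=1$. Differentiating Eq. (B2) at $s=1$ gives $H[y]=n[\ln2-\psi'(1)]+o(1)$. Within the range of Theorem 4, this exponent therefore appears exactly when $\ln N=H[y]+o(n)$.

## VIII. Discussion and conclusions

For a fixed pattern with $k\ge3$, the single function $\psi$ governs both the complete distribution and the sampled one. A sample probes the outputs with $d\approx2^n/N$, and its power law records the local slope of $\Sigma$ at that point. This explains how power laws can emerge from a complete distribution that is curved on a logarithmic plot.

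Relevance reflects a balance between the number of gaps and the number of lengths available to them. A short pattern produces many gaps of only a few lengths, and the degeneracy does not record their order. A long pattern offers many lengths but produces few gaps. The two numbers are comparable when $4^k\asymp n$. At $n=36$ we have $\frac12\log_2n\approx2.6$, which is consistent with the success of very short patterns in Refs. [1,2], although our asymptotic bounds do not apply at that size.

We have not determined the sharp constant in Eq. (17), nor the constant in $\ln D(n)\asymp\sqrt n$. Nor have we removed the factor $\ln\ln n$ from Eq. (14). In particular, the patterns that we prove to outperform $010$ have lengths growing with $n$. A bound $|S|\gg L$ in Lemma 3 would remove that factor, and would show that sufficiently long fixed patterns also outperform $010$ for large $n$.

## Appendix A: Asymptotics of prime degeneracies

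### 1. Proof of Lemma 1

*Patterns with $k\ge10$.* We use the usual argument based on Rouché's theorem [5], together with a bound for polynomials with coefficients $0$ and $1$ in the manner of Ref. [13]. Setting $R_i=0$ for $i\ge k$, we have

$$
2R(x)=1+\frac1{1-x}+\sum_{i\ge1}(2R_i-1)x^i.
$$

For $|x|\le0.6$, the real part is at least $1+1/1.6-1.5=1/8$. So $|R|\ge1/16$ in this disc. On its boundary,

$$
|(1-2x)R(x)|\ge1/80,\qquad|x|^k\le1/160.
$$

Hence $|Q|\ge1/160$ on the boundary, and $Q$ has exactly one zero $x_0=1/z$ inside, counted with multiplicity. Since $Q(1/2)>0>Q(0.6)$, this zero lies in $(1/2,0.6)$.

We have $2x_0-1=x_0^k/R(x_0)$, with $1\le R(x_0)\le2.5$. It follows that $x_0<0.504$ and $1\le(2x_0)^k\le(1+0.6^k)^k$. Thus $\gamma\asymp2x_0-1\asymp2^{-k}$.

The polynomial $Q(x)/(x-x_0)$ has no zeros in the disc, and its modulus is $\asymp1$ on the boundary. Therefore $|Q'(x_0)|\asymp1$. The residue theorem applied to Eq. (2) gives

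$$
f_g=Cz^g+O(0.6^{-g}),\qquad C=\frac{2x_0-1}{-x_0Q'(x_0)}\asymp2^{-k}. \tag{A1}
$$

This proves the lemma for these patterns, with $\theta=0.84$.

*Patterns with $3\le k\le9$.* There are finitely many. It suffices to show for each that $f_g=Cz^g$ up to an exponentially small relative error, with $C>0$ and $1<z<2$. The statement about the zeros of $Q$ then follows from Eq. (2).

If $w=a^{k-1}b$ or $w=ab^{k-1}$ with letters $a\ne b$, then $R=1$ and

$$
F(x)=\frac{x^k}{(1-x)(1-x-\dots-x^{k-1})}. \tag{A2}
$$

This function has a unique dominant pole, which is simple and lies in $(1/2,1)$.

For any other pattern, take the de Bruijn graph whose vertices are words of length $k-1$ and whose edges are words of length $k$. Delete the edge $w$. Then $f_g$ counts walks of length $g-1$ from the suffix of $w$ to its prefix.

Let $a$ be the letter different from the last letter of $w$, and $b$ the letter different from the first. Every vertex reaches $a^{k-1}$ by appending copies of $a$. Every vertex is reached from $b^{k-1}$ by appending its own letters. If $a\ne b$, the word $a^{k-1}b^{k-1}$ joins these two vertices unless $w=a^ib^{k-i}$. In that case $2\le i\le k-2$, so $w$ contains $aabb$, and the word $a^{k-1}bab^{k-1}$ joins them.

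The graph is thus strongly connected. It has a loop at $a^{k-1}$, and it is a proper subgraph of a strongly connected graph with spectral radius $2$. The Perron–Frobenius theorem gives the required asymptotics. ∎

### 2. Derivation of Eq. (18)

Let $w=0^{k-1}1$, so that $Q=1-2x+x^k$. The estimates above give $2x_0-1=x_0^k\sim2^{-k}$ and $-x_0Q'(x_0)\to1$. Hence $C\sim\gamma\sim2^{-k}$.

Put $r_g=Cz^g-f_g$. Equation (A2) gives $\sum_{i=1}^{k-1}z^{-i}=1$ and, for $g\ge k$,

$$
\sum_{i=1}^{k-1}r_{g-i}-r_g=1,\qquad r_g=\tfrac12\bigl(r_{g+1}+r_{g+1-k}\bigr). \tag{A3}
$$

The second relation is the difference of two consecutive instances of the first.

We first show that $r_g$ is bounded uniformly in $k$. We have the factorization

$$
Q(x)=(1-zx)\Bigl(1-\sum_{i=1}^{k-1}z^{i-k}x^i\Bigr).
$$

So the sequence $r_g-\sum_{i=1}^{k-1}z^{i-k}r_{g-i}$, $g\ge k$, is geometric with ratio $z$. It is also $o(z^g)$, so it vanishes. Each $r_g$ with $g\ge k$ is therefore a weighted average of its $k-1$ predecessors. For $g<k$ we have $r_g=Cz^g\ll1$. Hence $0<r_g\ll1$ for all $g$.

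Next, iterate the second relation in Eq. (A3). Let $T=\lfloor g/k\rfloor$, and let $W_T$ be binomial with parameters $T$ and $1/2$. The relation is applied only at indices at least $k$, and we obtain

$$
r_g=\mathbb E\,r_{g+T-kW_T},\qquad r_{g+1}=\mathbb E\,r_{g+T-kW_{T-1}}.
$$

The total variation distance between $W_T$ and $W_{T-1}$ is half the largest probability of $W_{T-1}$, which is $O(T^{-1/2})$. Thus $|r_{g+1}-r_g|\ll\sqrt{k/g}$.

The first relation in Eq. (A3) now gives $(k-2)r_g=1+O(k^{-1/2})$ for $g\ge k^6$. Uniformly in this range,

$$
\eta_g\sim\epsilon_g=-\frac{r_g}{Cz^g}\sim-\frac{z^{-g}}{(k-2)C}.
$$

Since $z\to2$, Eq. (18) follows.

## Appendix B: Moments and the local limit theorem

The pattern is fixed throughout this Appendix.

*Properties of $\psi$.* The second differences of $\ln f_g$ equal those of $\eta_g$, so they tend to zero. They are not eventually zero. Otherwise $\eta_g$ would be eventually affine and, as it tends to zero, eventually zero. This would contradict Lemma 2.

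The implicit function theorem shows that $\psi$ is analytic. With the probability weights $\omega_g=f_g^qe^{-g\psi(q)}$ on the indices with $f_g>0$, differentiation of Eq. (5) gives

$$
\psi'=\frac{\sum\omega_g\ln f_g}{\sum\omega_gg}\in[0,a_+],\qquad\psi''=\frac{\sum\omega_g(\ln f_g-g\psi')^2}{\sum\omega_gg}>0.
$$

Also $\psi(q)\ge qg^{-1}\ln f_g$ whenever $f_g>0$, and the first nonzero $f_g$ equals $1$ by Eq. (2). Letting $q\to\pm\infty$ shows that the range of $\psi'$ is $(0,a_+)$.

*Complex moments.* Distinguish the gap that covers a chosen site. If its length is $g$, it has $g$ possible placements. For complex $s$, Eq. (1) therefore gives

$$
\mathcal M_s=d_0^{\,s}+[x^n]\,\frac{xF_s'(x)}{1-F_s(x)}. \tag{B1}
$$

At $s=1$, we have $\mathcal M_1=2^n$, and Eq. (2) yields $d_0=-[x^n]\,xQ'/Q\sim z^n$. Since $\psi(q)>q\ln z$, the term $d_0^s$ is exponentially small compared with $e^{n\psi(\operatorname{Re}s)}$.

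Suppose that $F_{q+it}(x)=1$ and $|x|\le e^{-\psi(q)}$. Equality in the triangle inequality forces $|x|=e^{-\psi(q)}$ and

$$
t\ln f_g+g\arg x\in2\pi\mathbb Z
$$

for all large $g$. Taking second differences, and using the observation above, gives $t=0$. Taking first differences then gives $x=e^{-\psi(q)}$, which is a simple zero of $1-F_q$.

The function $F_s(x)$ is jointly analytic for $|x|<z^{-\operatorname{Re}s}$. For $s$ in a small complex neighborhood of a real $q$, the function $1-F_s$ thus has exactly one zero, $e^{-\psi(s)}$, in a disc of radius slightly greater than $e^{-\psi(q)}$. Its residue in Eq. (B1) gives

$$
\mathcal M_s=e^{n\psi(s)}\bigl(1+O(e^{-\delta n})\bigr) \tag{B2}
$$

for some $\delta>0$, uniformly in a smaller neighborhood. This proves Eq. (6).

If $0<t_0\le|t|\le T$, the function $1-F_{q+it}$ has no zero with $|x|\le e^{-\psi(q)}$. Compactness and Cauchy's estimate then show that $\mathcal M_{q'+it}/\mathcal M_{q'}$ is exponentially small, uniformly for such $t$ and for $q'$ near $q$.

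*Proof of Eq. (7).* Put $\sigma^2=\psi''(q)$. The characteristic function of $Z$ is

$$
\chi_n(t)=e^{-itn\psi'(q_n)}\mathcal M_{q_n+it}/\mathcal M_{q_n}.
$$

By Eq. (B2) and Taylor's formula,

$$
\chi_n(t/\sqrt n)\to e^{-\sigma^2t^2/2}. \tag{B3}
$$

Moreover, $|\chi_n(t)|\le2e^{-n\sigma^2t^2/4}$ for $|t|\le t_0$, if $t_0$ is small and $n$ is large. On $t_0\le|t|\le T$, the function $\chi_n$ is exponentially small. Fourier inversion and dominated convergence now prove Eq. (7) for every continuous integrable $\varphi$ whose Fourier transform has compact support.

To pass to general $\varphi$ we use a standard smoothing argument [14]. The function

$$
\kappa(x)=\frac{\sin^2x}{x^2}+\frac{\cos^2x}{(x-\pi/2)^2}\asymp\frac1{1+x^2}
$$

has a compactly supported Fourier transform. Let $\nu_n$ be the law of $Z$ multiplied by $\sqrt{2\pi n\sigma^2}$. Apply the case already proved to $\kappa(x)e^{i\xi x}$ for each real $\xi$. Lévy's continuity theorem shows that the finite measures $\kappa\,d\nu_n$ converge weakly to $\kappa\,dx$. Integrating the bounded, almost everywhere continuous function $\varphi/\kappa$ gives Eq. (7). ∎

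## References

[1] G. J. Baxter, R. A. da Costa, S. N. Dorogovtsev, and J. F. F. Mendes, Complex distributions emerging in filtering and compression, Phys. Rev. X **10**, 011074 (2020); arXiv:1906.11266.

[2] G. J. Baxter, R. A. da Costa, S. N. Dorogovtsev, and J. F. F. Mendes, Filtering statistics on networks, Entropy **22**, 1149 (2020); arXiv:2008.06383.

[3] R. J. Cubero, J. Jo, M. Marsili, Y. Roudi, and J. Song, Statistical criticality arises in most informative representations, J. Stat. Mech. (2019) 063402.

[4] L. J. Guibas and A. M. Odlyzko, String overlaps, pattern matching, and nontransitive games, J. Combin. Theory Ser. A **30**, 183 (1981).

[5] P. Flajolet and R. Sedgewick, *Analytic Combinatorics* (Cambridge University Press, 2009).

[6] R. R. Bahadur and R. Ranga Rao, On deviations of the sample mean, Ann. Math. Statist. **31**, 1015 (1960).

[7] Z. Chi, Uniform convergence of exact large deviations for renewal reward processes, arXiv:0707.4596.

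[8] M. Zamparo, Large deviations in discrete-time renewal theory, arXiv:1903.03527.

[9] J. Bertoin, Asymptotic regimes for the occupancy scheme of multiplicative cascades, arXiv:0707.1640.

[10] A. Schinzel and E. Wirsing, Multiplicative properties of the partition function, Proc. Indian Acad. Sci. Math. Sci. **97**, 297 (1987).

[11] R. Arratia and S. Tavaré, Independent process approximations for random combinatorial structures, Adv. Math. **104**, 90 (1994).

[12] I. Csiszár and P. C. Shields, Redundancy rates for renewal and other processes, IEEE Trans. Inf. Theory **42**, 2065 (1996).

[13] A. M. Odlyzko and B. Poonen, Zeros of polynomials with 0,1 coefficients, Enseign. Math. **39**, 317 (1993).

[14] L. Breiman, *Probability* (Addison-Wesley, 1968), Chap. 10.
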